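# Kantorovich Regression with a Single Predictor: Near-Parametric Rates in Dimensions One and Two, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kantorovich regression model of Kim and Zhu explains the Kantorovich potential of a random distribution by a one-dimensional function of the predictor potential, centered by an intercept. Their excess risk bounds are $n^{-1/2}$ in dimension $d=1$ and $n^{-1/8}$ for $d>1$. We study how far these bounds can be improved when there is one distributional predictor and no Euclidean predictor. We assume that the barycenters have densities bounded above and below on a cube and that the transport maps are $\mathcal C^1$ and uniformly bi-Lipschitz. The law of the predictor is otherwise arbitrary. For $d\le2$, a variant of their Sobolev estimator has risk at most $n^{-1}\exp(C\sqrt{\log n})$. In every dimension, no estimator has worst-case risk of smaller order than $(\log n)^2/n$. Hence, for $d\le 2$, the minimax exponent is one, but the parametric rate is unattainable. For every $d\ge3$, an example shows that the same estimator loses a power of $n$.

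## 1. Introduction

Many data sets attach a whole probability distribution to each unit, such as the prices in a housing market or the temperatures at a weather station. Optimal transport provides coordinates for such data. Each distribution is described by the displacement field that carries the Wasserstein barycenter [Agueh and Carlier, 2011] onto it, and this field is the negative gradient of a Kantorovich potential.

Kim and Zhu (2026) build a regression model in these coordinates. In its basic form, which they apply to bivariate temperature distributions, the response potential has conditional mean $f\circ\phi-\mathrm E[f\circ\phi]$. Here $\phi$ is the predictor potential and $f$ is an unknown function of one variable. They estimate $f$ by minimizing a Sobolev loss. Their Theorem 4.2, which also covers multiple and mixed predictors, bounds the excess risk $d_h^2$ by $O_p(n^{-1/2})$ for $d=1$ and by $O_p(n^{-1/8})$ for $d>1$. We know of no published improvement or lower bound.

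In this paper, we show that the basic model has minimax risk $n^{-1+o(1)}$ when $d\le2$, under the regularity conditions of Section 3.1. No eigenvalue or non-degeneracy condition is placed on the predictor. We also prove a lower bound of order $(\log n)^2/n$ in every dimension, and show that our estimator is polynomially slower than $1/n$ in the worst case once $d\ge3$. Table 1 summarizes the bounds.

The near-parametric rate is not explained by the size of the parameter class. The risk measures the error in $f'$, which is only monotone and Lipschitz, and the classical squared error rate for such functions is $n^{-2/3}$. That rate is minimax for the transport regression model of Ghodrati and Panaretos (2022a, 2022b), and Chen et al. (2026) obtain it as an upper bound for multi-transport regression. Fully observed curves can give parametric rates, as in mean estimation [Cai and Yuan, 2011], and each potential does sweep out a whole interval of arguments of $f$. The obstacle is the intercept. A perturbation of $f$ is hidden wherever it affects all observations in the same way, and potentials that fold back and forth can hide many perturbations at once.

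Our main tool bounds the extent of this cancellation for arbitrary continuous potentials. Its proof uses the mountain climbing theorem [Homma, 1952; Whittaker, 1966] in a recursion that resembles the differencing method of Karmarkar and Karp (1982). The passage to a statistical bound follows the relation between star numbers and disagreement coefficients [Hanneke and Yang, 2015; Foster et al., 2021]. The minimax lower bound uses the nested palindromes of the ruler sequence, also known as Zimin words, to show that the cancellation does occur.

| | Upper bound, Kim and Zhu | Upper bound, our $\widehat f$ | Lower bound, all estimators | Lower bound, our $\widehat f$ |
|---|---|---|---|---|
| $d=1$ | $n^{-1/2}$ | $e^{C\sqrt{\log n}}/n$ | $(\log n)^2/n$ | $(\log n)^2/n$ |
| $d=2$ | $n^{-1/8}$ | $e^{C\sqrt{\log n}}/n$ | $(\log n)^2/n$ | $(\log n)^2/n$ |
| $d\ge3$ | $n^{-1/8}$ | not treated | $(\log n)^2/n$ | $n^{-1+1/(14d+39)}$ |

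*Table 1: Bounds on $d_h^2$ for one distributional predictor. The last three columns are worst-case bounds under (A1)–(A3).*

## 2. Preliminary

Throughout, $\Omega=[0,1]^d$ and $I=[-d,d]$. The norms $\|\cdot\|_2$ and $\|\cdot\|_{H^1}$ refer to Lebesgue measure on $\Omega$, and $\operatorname{osc}(v)=\max v-\min v$. We fix $\gamma_->0$, $0<\gamma_+<1$, $\kappa_1,\kappa_2>0$ and $0<C_1<1<C_2$. The letters $c,C$ denote positive constants that depend only on these numbers and on $d$.

For absolutely continuous probability measures $\mu,\nu$ on $\Omega$, the optimal transport map is $T_{\mu\to\nu}=\mathrm{id}-\nabla\phi_{\mu\to\nu}$. The potential is normalized by $\int\phi_{\mu\to\nu}\,\mathrm d\mu=0$. The population and empirical barycenters of a random measure $\mu$ are $\bar\mu$ and $\bar\mu_n$. We use the standard facts that both are unique, that $\bar\mu_n$ is absolutely continuous on $\Omega$, and that $\mathrm E[\nabla\phi_{\bar\mu\to\mu}]=0$ holds $\bar\mu$-almost everywhere [Panaretos and Zemel, 2020]. Following Kim and Zhu, let
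$$\mathbb K=\{\phi\in\mathcal C^2(\Omega):\ \|\nabla\phi(x)\|\le\sqrt d,\ \ -\gamma_-I_d\preceq\nabla^2\phi(x)\preceq\gamma_+I_d\ \text{ for all }x\}.$$
A normalized element of $\mathbb K$ takes values in $I$.

We need the following form of the mountain climbing theorem. All proofs are in the Appendix.

**Lemma 2.1.** *Let $\alpha,\beta:[0,1]\to\mathbb R$ be continuous and piecewise linear, with $\alpha([0,1])\subseteq\beta([0,1])$. Then there are continuous piecewise linear maps $\sigma,\sigma':[0,1]\to[0,1]$ with $\sigma(0)=0$, $\sigma(1)=1$ and $\alpha\circ\sigma=\beta\circ\sigma'$.*

## 3. Kantorovich Regression

### 3.1. Single distributional predictor

Kim and Zhu transform $\phi$ into $f\circ\phi$ when $f$ is non-decreasing and concave, and into $-f\circ(-\phi)$ when $f$ is non-increasing and convex. Up to an additive constant, both operations are compositions with a member of
$$\mathbb F=\{f\in\mathcal C^2(I):\ f\text{ monotone},\ f(0)=0,\ |f'|\le\kappa_1,\ -\kappa_2\le f''\le0\}.$$
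Let $(\nu_i,\mu_i)_{i=1}^n$ be i.i.d. copies of a pair $(\nu,\mu)$ of absolutely continuous random measures on $\Omega$. Write $\phi=\phi_{\bar\mu\to\mu}$ and $Y=\phi_{\bar\nu\to\nu}$. For a function $g$ on $I$, put
$$m_g=\mathrm E[g\circ\phi],\qquad h_g(\phi)=g\circ\phi-m_g,$$
where $g$ is held fixed in the expectation. Let $\mathcal P$ be the set of laws that satisfy the following conditions.

- **(A1)** The barycenters $\bar\mu$ and $\bar\nu$ have densities between $C_1$ and $C_2$ on $\Omega$.
- **(A2)** Almost surely, $\phi\in\mathbb K$ and $Y\in\mathbb K$.
- **(A3)** $\mathrm E[\nabla Y\mid\mu]=\nabla h_{\check f}(\phi)$ for some $\check f\in\mathbb F$.

Condition (A3) is model (4) of Kim and Zhu, read up to the additive constant in $Y$, which affects neither $\nu$ nor the loss. Beyond the assumptions of their Theorem 4.1, we require that the barycenters be supported on the whole cube, and that $\gamma_+<1$ also when $d=1$. The excess risk is
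$$d_h^2(f,\check f)=\mathrm E\,\|\nabla h_{f-\check f}(\phi)\|^2_{L^2(\bar\nu)}.$$

The barycenters are unknown. Let $\widehat\phi_i$ minimize $\|T_{\bar\mu_n\to\mu_i}-\mathrm{id}+\nabla\varphi\|^2_{L^2(\bar\mu_n)}$ over $\varphi\in\mathbb K$ with $\int\varphi\,\mathrm d\bar\mu_n=0$. It depends on the predictors only. Define $\widehat Y_i$ from the responses in the same way. Our estimator $\widehat f$ minimizes over $\mathbb F$ the loss
$$\widehat L(f)=\frac1n\sum_{i=1}^n\|\nabla\widehat Y_i-\nabla\widehat h_{f,i}\|_2^2,\qquad\widehat h_{f,i}=f\circ\widehat\phi_i-\frac1n\sum_{l=1}^nf\circ\widehat\phi_l.\tag{1}$$
A minimizer always means a measurable choice within $1/n$ of the infimum. This estimator differs from that of Kim and Zhu in two ways. The empirical potentials are projected onto $\mathbb K$, and the loss is integrated against Lebesgue measure rather than $\bar\nu_n$.

### 3.2. Cancellation by the intercept

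An observation is hard to predict at a point if some perturbation of $f$ changes its regression function there, while the intercept absorbs the effect on all other observations. The next theorem shows that few observations can have this property at the same point. The functions $\xi_j$ stand for potentials restricted to a path, and the $w_k$ stand for intercepts.

**Theorem 3.1.** *Let $S\ge1$ be an integer, $K\ge2$ and $\eta=4^{-S-1}$. Let $\xi_1,\dots,\xi_N$ be continuous maps from $[0,1]$ into an interval of length $K^S$, whose ranges have a common point. Suppose that for every $k$ there are a $1$-Lipschitz $g_k:\mathbb R\to\mathbb R$ and a continuous $w_k:[0,1]\to\mathbb R$ with*
$$\|g_k\circ\xi_j-w_k\|_\infty<\eta\quad\text{for all }j\ne k,\qquad|g_k(\xi_k(0))-w_k(0)|\ge3.$$
*Then $N\le20^{S+2}K$.*

The Lipschitz condition alone bounds $N$ by a multiple of the length $K^S$. With $K=e^S$, the theorem gives a bound that grows more slowly than every power of this length. The common point is essential, as constant maps $\xi_j$ show. In the regression model it is supplied by the normalization of the potentials.

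**Corollary 3.2.** *Let $d\ge1$, and let $\phi:\Omega\to I$ be any random continuous function with $\int\phi\,\mathrm d\bar\mu=0$. For $L\ge3$, let $\mathcal G_L$ be the set of $L$-Lipschitz functions $g$ with $\mathrm E\operatorname{osc}(h_g(\phi))^2\le1$. Then, for every $x_0\in\Omega$,*
$$\mathrm E\sup_{g\in\mathcal G_L}|h_g(\phi)(x_0)|^2\le\exp\big(C\sqrt{\log L}\big).$$

## 4. Asymptotic Theory

The noise has bounded second derivatives, so an integration by parts bounds its effect on the Sobolev loss by the values of $h_g$. When $d\le2$, the Sobolev norm controls the oscillation up to a logarithm, and Corollary 3.2 applies.

**Theorem 4.1.** *If $d\in\{1,2\}$, then for all $n\ge3$,*
$$\sup_{P\in\mathcal P}\mathrm E\,d_h^2(\widehat f,\check f)\le\frac{\exp(C\sqrt{\log n})}{n}.$$
*If $d=1$ and the density of $\bar\nu$ is Lipschitz, the same bound holds for the unmodified estimator of Kim and Zhu, with $C$ depending also on the Lipschitz constant.*

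The numerator cannot be replaced by a constant, or even by a single logarithm.

**Theorem 4.2.** *For every $d\ge1$ and all large $n$,*
$$\inf_{\widetilde f}\sup_{P\in\mathcal P}P\Big(d_h^2(\widetilde f,\check f)\ge c\,\frac{(\log n)^2}{n}\Big)\ge\frac18,$$
*where the infimum is over all estimators. This holds even if both barycenters and the law of $\mu$ are known.*

When $d\ge3$, a potential can meet its normalization by dipping inside a small ball. The levels that it crosses on the way receive little weight in the Sobolev loss, and Theorem 4.1 fails.

**Theorem 4.3.** *For every $d\ge3$ and all large $n$, there is $P\in\mathcal P$ with uniform barycenters such that*
$$P\Big(d_h^2(\widehat f,\check f)\ge c\,n^{-1+1/(14d+39)}\Big)\ge\frac1{32}.$$
*The same holds for the estimator of Kim and Zhu when it is computed with the true barycenters.*

**Remark 4.4.** The laws in Theorems 4.2 and 4.3 depend on $n$. All their densities lie between $1/2$ and $2$, and their predictor potentials tend to zero in $\mathcal C^2$. For large $n$, they therefore satisfy the intrinsic condition (7) of Kim and Zhu, evaluated with their own curvature bounds.

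**Remark 4.5.** Theorems 4.1 and 4.2 determine the minimax exponent for $d\le2$. They leave a gap between the factors $(\log n)^2$ and $\exp(C\sqrt{\log n})$. Theorem 4.3 concerns Sobolev least squares only, and does not determine the minimax exponent for $d\ge3$.

## Appendix A. Proofs for Sections 2 and 3

### A.1. Proof of Lemma 2.1

Choose distinct points $v_-,v_+$ at which $\beta$ is minimal and maximal. Consider the rectangle of points $(u,v)$ with $u\in[0,1]$ and $v$ between $v_-$ and $v_+$. The function $\alpha(u)-\beta(v)$ is nonnegative on the side $v=v_-$ and nonpositive on the side $v=v_+$. Its zero set therefore meets every path between these sides.

A closed subset of a rectangle with this property has a connected component that joins the other two sides. Our zero set is a finite union of closed convex polygons, possibly degenerate. Hence it contains a polygonal path $(\sigma,\sigma')$ from $u=0$ to $u=1$. ∎

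### A.2. Proof of Theorem 3.1

*Step 1: tracks.* A *track* is a polygonal path $T(u)=(x_T(u),t_T(u))\in[0,1]\times\mathbb R$, $u\in[0,1]$, with $x_T(0)=0$. Its *duration* is $\max x_T$, its *start* is $t_T(0)$, and its *range* is $t_T([0,1])$. Its *width* is the length of its range. For $\tau$ at most the duration, $T[\tau]$ denotes the track stopped when $x_T$ first equals $\tau$.

Each track carries an exceptional set $B_T\subseteq\{1,\dots,N\}$. We say that $T$ has *accuracy* $e$ if
$$|g_k(t_T(u))-w_k(x_T(u))|<e\qquad\text{for all }u\text{ and all }k\notin B_T.$$
Put $\eta_s=4^s\eta$, so that $\eta_{S+1}=1$. A track has *level* $s$ if it has accuracy $\eta_s$ and $|B_T|\le4^s$.

Interpolate $\xi_j$ linearly on a fine grid that contains $0$, $1$, and a time at which $\xi_j$ visits the common point. The graph of the interpolant, with exceptional set $\{j\}$, is a track of level $0$ and duration $1$. We call these the initial tracks.

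*Step 2: moving one track into another.* Let $T,T',H$ have accuracies $e,e',e_H$. Suppose that the range of $T$ lies in the range of $T'$, and that $T'$ and $H$ have the same duration. Two applications of Lemma 2.1 give
$$t_T\circ\sigma_1=t_{T'}\circ\sigma_1',\qquad(x_{T'}\circ\sigma_1')\circ\sigma_2=x_H\circ\sigma_2',$$
where $\sigma=\sigma_1\circ\sigma_2$ fixes $0$ and $1$. Define the *transfer of $T$ through $T'$ into $H$* by
$$T^*=(x_T\circ\sigma,\ t_H\circ\sigma_2'),\qquad B_{T^*}=B_T\cup B_{T'}\cup B_H.$$
It has the same duration as $T$, and its range lies in the range of $H$. For $k\notin B_{T'}\cup B_H$, comparing both terms with $w_k\circ x_H\circ\sigma_2'$ gives
$$|g_k\circ t_{T^*}-g_k\circ t_T\circ\sigma|<e'+e_H.\tag{2}$$
In particular, $T^*$ has accuracy $e+e'+e_H$.

*Step 3: time scales.* Put $\ell_s=K^{S-s}$, $\tau_0=1$ and $\tau_{S+1}=0$. For $1\le s\le S$, consider the tracks of level $s$ with width at most $\ell_s$ and duration at most $\tau_{s-1}$. Let $\tau_s$ be the supremum of their durations. An initial track stopped at $0$ is one such track. Two properties follow.

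(a) For $0\le s\le S$, there is a track $H_s$ of duration $\tau_s$, width at most $\ell_s$ and accuracy $2\eta_s$, with $|B_{H_s}|\le4^s$.

(b) If $1\le s\le S$ and $\tau_s<\tau_{s-1}$, every track of level $s$ and duration $\tau_s$ has width greater than $\ell_s$.

For (a) with $s=0$, take an initial track. For $s\ge1$, take an admissible track of duration close to $\tau_s$ and stop it there. Then increase $x$ to $\tau_s$ while keeping $t$ fixed, and use the uniform continuity of the $w_k$. If (b) failed, a short prolongation of the same kind would preserve the strict accuracy inequalities, contradicting the definition of $\tau_s$.

*Step 4: families.* For $0\le s\le S$, an *$s$-family* is a set $A\subseteq\{1,\dots,N\}$ together with tracks $T_k$, $k\in A$, of level $s$ and duration $\tau_s$, such that:

1. $B_{T_k}\cap A\subseteq\{k\}$ for all $k\in A$;
2. $|g_k(t_{T_k}(0))-w_k(0)|\ge3-\eta_s$ for all $k\in A$;
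3. any collection of pairwise disjoint ranges of the tracks $T_k[\tau_s]$ has at most $K$ members.

Let $n_s$ be the largest size of an $s$-family, and put $n_{S+1}=1$. The initial tracks give $n_0=N$. We claim that
$$n_s\le2(S+1)K+4\sum_{r=s}^S(n_{r+1}+4^r).\tag{3}$$

Fix an $s$-family. For $s\le r\le S+1$, let $P_k^r=[a_k^r,b_k^r]$ be the range of $T_k[\tau_r]$. These intervals shrink as $r$ increases, and $P_k^{S+1}$ is the start of $T_k$. For $s\le r\le S$, say that $k$ is *absorbed at $r$* if $P_k^{r+1}\subseteq P_l^r$ for some $l\in A\setminus\{k\}$.

*Step 5: indices that are never absorbed.* Their starts are distinct. Number them $1,2,\dots$ in increasing order of their starts. For $k<l$ and $s\le r\le S$, we show that
$$a_k^{r+1}<a_l^r,\qquad b_k^r<b_l^{r+1}.\tag{4}$$
Suppose that $a_k^{r+1}<a_l^{r+1}$ and $b_k^{r+1}<b_l^{r+1}$, which is true for $r=S$. Then $b_k^{r+1}<b_l^r$, so $P_k^{r+1}\not\subseteq P_l^r$ forces the first inequality in (4). Likewise $a_k^r<a_l^{r+1}$, so $P_l^{r+1}\not\subseteq P_k^r$ forces the second. In turn, (4) implies $a_k^r<a_l^r$ and $b_k^r<b_l^r$. Downward induction on $r$ proves (4).

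With $m=S+1-s$, repeated use of (4) gives
$$b_k^s<b_{k+1}^{s+1}<\dots<b_{k+m}^{S+1}=a_{k+m}^{S+1}<a_{k+m+1}^{S}<\dots<a_{k+2m}^s.$$
Thus $P_1^s,P_{1+2m}^s,P_{1+4m}^s,\dots$ are pairwise disjoint. By property 3, at most $2mK\le 2(S+1)K$ indices are never absorbed.

*Step 6: absorbed indices.* Let $A_r$ consist of the indices for which $r$ is the largest value at which they are absorbed, and suppose that $A_r$ is nonempty. If $r<S$, then $\tau_{r+1}<\tau_r$. Indeed, otherwise any $k\in A_r$ would satisfy $P_k^{r+2}\subseteq P_k^{r+1}\subseteq P_l^r=P_l^{r+1}$ for some $l\neq k$, and would be absorbed at $r+1$.

For each $k\in A_r$, choose $l(k)\ne k$ with $P_k^{r+1}\subseteq P_{l(k)}^r$. Color $A$ red and blue at random, and keep those $k\in A_r$ for which $k$ is red and $l(k)$ is blue. Some coloring keeps at least a quarter of $A_r$. Removing $B_{H_r}$ leaves a set $A'$ with
$$|A'|\ge|A_r|/4-4^r,\qquad A'\cap l(A')=\emptyset,\qquad A'\cap B_{H_r}=\emptyset.$$

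For $k\in A'$, let $T_k^*$ be the transfer of $T_k[\tau_{r+1}]$ through $T_{l(k)}[\tau_r]$ into $H_r$. Its accuracy is $2\eta_s+2\eta_r\le\eta_{r+1}$, and its exceptional set has at most $3\cdot4^r$ elements. So it has level $r+1$ and duration $\tau_{r+1}$.

The set $B_{T_{l(k)}}\cup B_{H_r}$ is disjoint from $A'$. This gives property 1 for the new tracks. It also allows us to apply (2) to the index $k$ at $u=0$, which yields
$$|g_k(t_{T_k^*}(0))-w_k(0)|\ge3-2\eta_s-2\eta_r\ge3-\eta_{r+1}.\tag{5}$$

If $r<S$, the ranges of the $T_k^*[\tau_{r+1}]$ lie in one interval of length at most $\ell_r=K\ell_{r+1}$. By (b), each is longer than $\ell_{r+1}$. Property 3 follows, so $|A'|\le n_{r+1}$.

If $r=S$, the new starts lie within distance $\ell_S=1$ of each other. For distinct $j,k\in A'$, the accuracy of $T_j^*$ and the Lipschitz property of $g_k$ would make the left side of (5) less than $2$. Since $\eta_{S+1}=1$, this contradicts (5). Hence $|A'|\le1=n_{S+1}$.

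In both cases $|A_r|\le4(n_{r+1}+4^r)$, which proves (3).

*Step 7: conclusion.* With $D=4^{S+2}K$, inequality (3) gives $n_s\le D+4\sum_{r=s+1}^{S+1}n_r$, and this also holds for $s=S+1$. The right side grows by a factor of at most $5$ when $s$ decreases by one. Therefore $N=n_0\le5^{S+1}D\le20^{S+2}K$. ∎

### A.3. Proof of Corollary 3.2

Two realizations $\phi,\phi'$ have the same $\bar\mu$-integral, so they agree at some point. At that point, $h_g(\phi)=h_g(\phi')$. It follows that
$$\|h_g(\phi)-h_g(\phi')\|_\infty\le\operatorname{osc}(h_g(\phi))+\operatorname{osc}(h_g(\phi')).$$
Averaging over $\phi'$ gives $\|h_g(\phi)\|_\infty\le\operatorname{osc}(h_g(\phi))+1$ for $g\in\mathcal G_L$. Hence $\mathrm E\|h_g(\phi)\|_\infty^2\le4$.

Let $\Lambda(\phi)=\sup_{g\in\mathcal G_L}|h_g(\phi)(x_0)|$, so that $\Lambda\le2dL$. The supremum can be taken over a countable dense subset. Put
$$S=\lceil\sqrt{\log(2dL)}\rceil,\qquad K=e^S,\qquad\eta=4^{-S-1},\qquad N^*=20^{S+2}K.$$
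Fix $R\ge4/\eta$, and draw $M=\lfloor\eta^2R^2/8\rfloor$ independent copies $\phi_1,\dots,\phi_M$.

Whenever $\Lambda(\phi_k)>3R$, choose $g_k\in\mathcal G_L$, as a measurable function of $\phi_k$ alone, with $|h_{g_k}(\phi_k)(x_0)|>3R$. Call such a $k$ *isolated* if also $\|h_{g_k}(\phi_j)\|_\infty<\eta R$ for all $j\ne k$. Given $\phi_k$, this fails with probability at most $4M/(\eta R)^2\le1/2$. So the expected number of isolated indices is at least $M\,P(\Lambda>3R)/2$.

Let $\pi:[0,1]\to\Omega$ be a path that starts at $x_0$ and visits a zero of every $\phi_j$. Extend each $g_k$ by constants outside $I$. Apply Theorem 3.1 to the isolated indices, with the maps $L\phi_j\circ\pi$, the functions $g_k(\cdot/L)/R$, and the intercepts $m_{g_k}\circ\pi/R$. It shows that at most $N^*$ indices are isolated. Therefore
$$P(\Lambda>3R)\le\frac{2N^*}{M}\le\frac{32N^*}{\eta^2R^2}.$$
Integrating this tail bound up to $2dL$ gives $\mathrm E\Lambda^2\le C\eta^{-2}N^*\log L\le\exp(C\sqrt{\log L})$. ∎

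## Appendix B. Proof of the Upper Bound

We may assume that $n$ is large. The three lemmas below hold in every dimension.

### B.1. Estimated potentials

The first lemma combines the variance inequality argument of Chewi et al. (2020) with the usual stability argument for strongly convex potentials [Manole et al., 2024]. Related barycenter bounds appear in Le Gouic et al. (2023) and Li et al. (2026).

**Lemma B.1.** *We have $\mathrm E\,\frac1n\sum_i\big(\|\widehat\phi_i-\phi_i\|_{H^1}^2+\|\widehat Y_i-Y_i\|_{H^1}^2\big)\le C(\log n)/n$.*

*Proof.* We treat the predictors; the responses are handled identically. Condition on the sample and let $X\sim\bar\mu_n$. Put $Z_i=T_{\bar\mu_n\to\mu_i}(X)$ and $X_i=(\mathrm{id}-\nabla\phi_i)^{-1}(Z_i)$, so that $X_i\sim\bar\mu$. Let $r_i^2$ be the conditional mean of $\|X-X_i\|^2$. Then $r_i\ge W_2(\bar\mu_n,\bar\mu)$.

The function $x\mapsto\frac12\|x-Z_i\|^2-\phi_i(x)$ is $(1-\gamma_+)$-strongly convex, and its gradient vanishes at $X_i$. Comparing its values at $X$ and $X_i$ gives
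$$\tfrac12W_2^2(\bar\mu_n,\mu_i)-\tfrac12W_2^2(\bar\mu,\mu_i)\ge\int\phi_i\,\mathrm d(\bar\mu_n-\bar\mu)+\tfrac{1-\gamma_+}2r_i^2.\tag{6}$$
The left side has a nonpositive average over $i$. With $r^2=\frac1n\sum r_i^2$ and $\bar\phi=\frac1n\sum\phi_i$, we obtain $r^2\le C\|\nabla\bar\phi\|_\infty\,r$. The fields $\nabla\phi_i$ are centered, bounded and uniformly Lipschitz. Hoeffding's inequality on a grid of mesh $1/n$ therefore gives
$$\mathrm Er^2\le C\,\mathrm E\|\nabla\bar\phi\|_\infty^2\le C(\log n)/n.$$

Since $\mathrm{id}-\nabla\phi_i$ is Lipschitz, it lies within $Cr_i$ of $T_{\bar\mu_n\to\mu_i}$ in $L^2(\bar\mu_n)$. The definition of $\widehat\phi_i$ then gives
$$\|\nabla(\widehat\phi_i-\phi_i)\|_{L^2(\bar\mu_n)}\le Cr_i+n^{-1/2}.$$
This field is also Lipschitz, so replacing $\bar\mu_n$ by $\bar\mu$ changes its norm by at most $Cr_i$. Finally,
$$\Big|\int(\widehat\phi_i-\phi_i)\,\mathrm d\bar\mu\Big|=\Big|\int\widehat\phi_i\,\mathrm d(\bar\mu-\bar\mu_n)\Big|\le Cr_i.$$
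Condition (A1) and the Poincaré inequality finish the proof. ∎

### B.2. Expansion of the loss

For $n$-tuples of functions, let $\langle u,v\rangle_n=\frac1n\sum_i\int_\Omega\langle\nabla u_i,\nabla v_i\rangle$, with seminorm $\|\cdot\|_n$. Write $h_{g,i}=h_g(\phi_i)$ and $\varepsilon_i=Y_i-h_{\check f,i}$. The fields $\nabla\varepsilon_i$ are bounded and uniformly Lipschitz. Given the predictors, they are independent and centered.

Let $\zeta$ be the sum of Lebesgue measure on $\Omega$ and surface measure on $\partial\Omega$. Integration by parts and the trace inequality give
$$\Big|\int_\Omega\langle\nabla\varepsilon_i,\nabla v\rangle\Big|\le C\|v\|_{L^2(\zeta)},\qquad\|v\|_{L^2(\zeta)}\le C\|v\|_{H^1}.\tag{7}$$

Let $\mathcal H=\{g\in H^2(I):g(0)=0\}$, with $\|g\|_{\mathcal H}^2=\int_I(g'^2+g''^2)$. Then $\|g'\|_\infty\le C\|g\|_{\mathcal H}$. The set $\mathbb G=\mathbb F-\mathbb F$ contains $\mathbb F$ and is bounded in $\mathcal H$.

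**Lemma B.2.** *There is a random variable $U\ge0$ with $\mathrm EU\le C(\log n)/n$ such that, for all $f\in\mathbb F$ and $g=f-\check f$,*
$$2\langle\varepsilon,h_g\rangle_n-3\|h_g\|_n^2-U\le\widehat L(\check f)-\widehat L(f)\le2\langle\varepsilon,h_g\rangle_n-\tfrac14\|h_g\|_n^2+U.$$

*Proof.* Let bars denote sample averages, and put $D_i=g\circ\widehat\phi_i-g\circ\phi_i$. Then
$$\widehat h_{g,i}-h_{g,i}=D_i-\bar D-\bar h_g.$$
For fixed $x$, the functionals $g\mapsto\bar h_g(x)$ and $g\mapsto\partial_j\bar h_g(x)$ are averages of bounded, centered, i.i.d. elements of the Hilbert space $\mathcal H^*$. Their expected squared norms are at most $C/n$. For $g\in\mathbb G$, the chain rule gives $\|\nabla D_i\|_2\le C\|\widehat\phi_i-\phi_i\|_{H^1}$. By Lemma B.1,
$$\Delta=\|\widehat Y-Y\|_n+\sup_{g\in\mathbb G}\|\widehat h_g-h_g\|_n\quad\text{satisfies}\quad\mathrm E\Delta^2\le C(\log n)/n.$$

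Next let $V=\sup_{g\in\mathbb G}|\langle\varepsilon,\widehat h_g-h_g\rangle_n|$. Given the predictors, the functional inside the supremum is an average of independent centered elements of $\mathcal H^*$. Use (7), the bound $|D_i|\le C\|g\|_{\mathcal H}|\widehat\phi_i-\phi_i|$, and Lemma B.1 to get
$$\mathrm EV^2\le\frac C{n^2}\sum_i\mathrm E\sup_{\|g\|_{\mathcal H}\le1}\|\widehat h_{g,i}-h_{g,i}\|_{L^2(\zeta)}^2\le\frac{C\log n}{n^2}.$$

We have $\widehat Y-\widehat h_{\check f}=\varepsilon+e$ with $\|e\|_n\le\Delta$, and
$$\widehat L(\check f)-\widehat L(f)=2\langle\varepsilon+e,\widehat h_g\rangle_n-\|\widehat h_g\|_n^2.$$
Here $2|\langle e,\widehat h_g\rangle_n|\le2\Delta^2+\frac12\|\widehat h_g\|_n^2$ and $\frac12\|h_g\|_n^2-\Delta^2\le\|\widehat h_g\|_n^2\le2\|h_g\|_n^2+2\Delta^2$. The lemma follows with $U=5\Delta^2+2V$. ∎

Put $\Sigma(g)=\mathrm E\|\nabla h_g(\phi)\|_2^2$. Let $\lambda=C_0(\log n)/n$ for a large constant $C_0$, and define $\|g\|_\lambda^2=\Sigma(g)+\lambda\|g\|_{\mathcal H}^2$.

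**Lemma B.3.** *With probability at least $1-1/n$, all $g\in\mathbb G$ satisfy*
$$\Sigma(g)\le C(\|h_g\|_n^2+\lambda)\qquad\text{and}\qquad\|h_g\|_n^2\le C(\Sigma(g)+\lambda).$$

*Proof.* Replace $g'$ by its linear interpolant on $n$ equal subintervals of $I$. This changes $g'$ by at most $C/n$ and keeps $\|g\|_{\mathcal H}\le C$. It therefore suffices to compare the two forms on a subspace of dimension $n+1$.

On this subspace, the i.i.d. quadratic forms $\|\nabla h_{g,i}\|_2^2+\lambda\|g\|_{\mathcal H}^2$ have mean $\|g\|_\lambda^2$ and are at most $(C/\lambda)\|g\|_\lambda^2$. We use the matrix Chernoff inequality [Tropp, 2012, Theorem 1.1]. It states that, for $n$ i.i.d. positive semidefinite $D\times D$ matrices with identity mean and norm at most $B$, the average has all eigenvalues in $[1/2,3/2]$, except with probability at most $2De^{-n/(12B)}$. Take $D=n+1$, $B=C/\lambda$ and $C_0$ large. ∎

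### B.3. Proof of Theorem 4.1

Let $d\le2$. If $\|\nabla v\|_\infty\le L$ with $L\ge3$, then
$$\operatorname{osc}(v)\le C\big(1+\sqrt{\log L}\,\|\nabla v\|_2\big).\tag{8}$$
This inequality of Brezis–Gallouet type follows from $|v(x)-\int_\Omega v|\le C\int_\Omega\|\nabla v(y)\|\,\|x-y\|^{1-d}\,\mathrm dy$ [Gilbarg and Trudinger, 2001, Lemma 7.16]. Split the integral at $\|x-y\|=1/L$ and apply the Cauchy–Schwarz inequality to the outer part.

If $\|g\|_\lambda\le1$, then $\|g'\|_\infty\le C\sqrt n$ and $\Sigma(g)\le1$. Thus (8) gives $\mathrm E\operatorname{osc}(h_g(\phi))^2\le C\log n$, and Corollary 3.2 applies to $g/\sqrt{C\log n}$.

The variable $\Xi=\sup_{\|g\|_\lambda\le1}\langle\varepsilon,h_g\rangle_n$ is the Hilbert norm of an average of centered i.i.d. functionals. By (7) and Corollary 3.2,
$$\mathrm E\,\Xi^2\le\frac Cn\int\mathrm E\sup_{\|g\|_\lambda\le1}|h_g(\phi)(x)|^2\,\mathrm d\zeta(x)\le\frac{\exp(C\sqrt{\log n})}n.$$

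Now take $g=\widehat f-\check f$. Lemma B.2 gives $\frac14\|h_g\|_n^2\le2\Xi\|g\|_\lambda+U+1/n$. On the event of Lemma B.3, this implies $\|g\|_\lambda^2\le C(\Xi\|g\|_\lambda+U+\lambda)$. Hence
$$d_h^2(\widehat f,\check f)\le C_2\|g\|_\lambda^2\le C(\Xi^2+U+\lambda).$$
Off that event, $d_h^2\le C$. Taking expectations proves the first assertion.

For the second assertion, let $d=1$. The maps $T_i=\mathrm{id}-\phi_i'$ take values in $[0,1]$ and have mean $\mathrm{id}$, so they fix both endpoints. Their average $\bar T$ is a uniformly bi-Lipschitz bijection of $[0,1]$. Moreover, $\bar\mu_n=\bar T_\#\bar\mu$ and $T_{\bar\mu_n\to\mu_i}=T_i\circ\bar T^{-1}$. The last map is uniformly within $C\|\bar\phi'\|_\infty$ of $T_i$. The same is true for the responses, so Lemma B.1 holds without the projection onto $\mathbb K$.

The density of $\bar\nu_n$ satisfies
$$\bar\nu_n(x-\bar Y'(x))=\frac{\bar\nu(x)}{1-\bar Y''(x)}.$$
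It is therefore bounded above and below. Since $\bar\nu$ is Lipschitz,
$$\mathrm E\|\bar\nu_n-\bar\nu\|_2^2\le C\,\mathrm E\big(\|\bar Y'\|_2^2+\|\bar Y''\|_2^2\big)\le C/n.$$

Expand the $\bar\nu_n$-weighted loss as in Lemma B.2. Replacing $\bar\nu_n$ by $\bar\nu$ in the noise term costs at most $C\|\bar\nu_n-\bar\nu\|_2\|\widehat h_g\|_n$. This is absorbed in the same way as the term containing $e$. The fields $\bar\nu\varepsilon_i'$ are bounded, uniformly Lipschitz and conditionally centered, so the bounds on $V$ and $\Xi$ hold with them in place of $\varepsilon_i'$. The rest of the proof changes only in its constants. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1. Common ingredients

**Lemma C.1.** *Let $\varphi$ be a random function with $\mathrm E\varphi=0$, whose $\mathcal C^2(\Omega)$ norm is at most a sufficiently small constant. Suppose that $\partial_j\varphi=0$ on the faces $x_j\in\{0,1\}$ for every $j$. Then $\rho=(\mathrm{id}-\nabla\varphi)_\#\mathrm{Leb}$ has a density between $1/2$ and $2$ on $\Omega$. Its barycenter is $\mathrm{Leb}$, and its potential is $\varphi-\int\varphi\in\mathbb K$.*

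*Proof.* The map $\mathrm{id}-\nabla\varphi$ is the gradient of a strongly convex function, so it is injective and optimal. Its $j$th coordinate increases from $0$ to $1$ along every segment across $\Omega$ in the $j$th direction. Hence it maps $\Omega$ into itself, and it is onto by the Poincaré–Miranda theorem. Its Jacobian determinant is close to one. For any probability measure $\omega$ on $\Omega$, the argument for (6) gives
$$\tfrac12W_2^2(\omega,\rho)\ge\tfrac12W_2^2(\mathrm{Leb},\rho)+\int\varphi\,\mathrm d(\omega-\mathrm{Leb}).$$
Taking expectations identifies the barycenter. ∎

It thus suffices to construct $\phi$ and $Y$. We fix the following objects.

- Let $f_0(t)=\kappa_1t/2-\kappa t^2/2$, where $\kappa=\min\{\kappa_2/2,\kappa_1/(4d)\}$. Then $f_0+g\in\mathbb F$ whenever $g(0)=0$ and $\|g\|_{\mathcal C^2}$ is small.
- Let $z=x_1-1/2$. Let $b(z)\in[0,1]$ be smooth and even, equal to $0$ for $|z|\le0.3$ and to $1$ for $|z|\ge0.4$.
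- Let $\beta\neq0$ be smooth with compact support in $(1/2,1)$, and put $B_j=\beta(2^jb)$ for $j\in\mathbb Z$.

The $B_j$ have disjoint supports and vanish near $z=\pm1/2$. We have $\|B_j\|_{\mathcal C^2}\le C4^j$ and $\nabla B_0\not\equiv0$, while $B_j=0$ for $j<0$. Below, $\delta_0>0$ is a small constant.

### C.2. Proof of Theorem 4.2

Let $N=\lfloor(\log_2n)/20\rfloor$. We hide $N^2$ perturbations behind the intercept, using $N$ folds and $N$ scales.

*Step 1: the folds.* For $1\le k\le N$, define
$$e_k(t)=\big(\tfrac12-\operatorname{dist}(t,2^k(2\mathbb Z+1))\big)_+,\qquad q_k=2^{N+1}-2^{k-1},\qquad\omega_k(y)=q_k-|y-q_k|.$$
The $e_k$ are even, and no two of them are positive at the same point. With $y_*=2^{N+1}-1/2$, we have
$$e_l(\omega_k(y))=e_l(y)\quad(0\le y\le y_*),\qquad e_l(\omega_k(y_*+v))=v\,\mathbf 1_{\{l=k\}}\quad(0\le v\le\tfrac12).\tag{9}$$
The first identity holds because, for integers $0\le i<2^{k-1}$, the numbers $q_k+i$ and $q_k-i$ are divisible by the same powers of two. The second holds because $\omega_k(y_*+v)=2^{N+1}-2^k+\frac12-v$, and $2^{N+1}-2^k$ is an odd multiple of $2^k$.

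*Step 2: the predictor.* Choose a smooth non-decreasing function $\vartheta$ on $[0,1/2]$ that vanishes near $0$, equals $y_*$ on $[1/4,1/2]$, and takes each value $q_k$ on an interval of positive length. Using $N+1$ smooth steps of equal duration, we can arrange $\|\vartheta\|_{\mathcal C^2}\le CN^22^N$.

Put $\delta=4^{-N}$. For $z\ge0$ and $1\le s,k\le N$, define
$$\varphi_0=\delta\vartheta,\qquad\varphi_{s,k}=\delta\,\omega_k(\vartheta+2^{-s}b),$$
and extend these functions to be odd in $z$. They are smooth, because $\vartheta$ is constant on an interval at each fold. They have integral zero, are constant near $z=\pm1/2$, and tend to zero in $\mathcal C^2$.

Let $\alpha_s=\delta^38^{-s}$ and $p_s=c_1/(n\alpha_s^2)$, where $c_1\in(0,1]$ is chosen below. Take disjoint events $E_{s,k}$ of probability $p_s$. Their total probability is at most $N^22^{18N}/n\le1/2$ for large $n$. Set $\phi=\pm\varphi_{s,k}$ on $E_{s,k}$ and $\phi=\pm\varphi_0$ elsewhere, with an independent uniform sign. Then $\mathrm E\phi=0$.

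*Step 3: the parameters.* For $1\le r,l\le N$, let
$$g_{r,l}(t)=\alpha_r\,\beta\big(2^re_l(t/\delta)\big).$$
These functions are smooth and even, have disjoint supports, and vanish at $0$. Their $\mathcal C^2$ norms are at most $C\alpha_r4^r\delta^{-2}\le C\delta$. For large $n$, therefore, $f_\sigma=f_0+\sum_{r,l}\sigma_{r,l}g_{r,l}$ belongs to $\mathbb F$ for every $\sigma\in\{0,1\}^{N\times N}$. By (9) and evenness,
$$g_{r,l}\circ\phi-g_{r,l}\circ\varphi_0=\alpha_r\sum_{s\le r}\mathbf 1_{E_{s,l}}B_{r-s}.\tag{10}$$
The rapidly oscillating term $g_{r,l}\circ\varphi_0$ is common to all observations, so the intercept removes it:
$$h_{g_{r,l}}(\phi)=\alpha_r\sum_{s\le r}(\mathbf 1_{E_{s,l}}-p_s)B_{r-s}.\tag{11}$$

*Step 4: the response.* Let $\xi_0,\dots,\xi_{N-1}$ be i.i.d. with density $\cos^2(\pi t/2)$ on $[-1,1]$, independent of $\phi$. Put
$$Y=h_{f_\sigma}(\phi)+\delta_0\sum_{j=0}^{N-1}4^{-j}\xi_jB_j.$$
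For small $\delta_0$ and large $n$, Lemma C.1 applies to $\phi$ and $Y$. It gives a law $P_\sigma\in\mathcal P$ with parameter $f_\sigma$. Both barycenters are uniform, and neither the law of $\mu$ nor the pseudometric $d_h$ depends on $\sigma$.

*Step 5: neighboring laws are close.* By (11), changing $\sigma_{r,l}$ has the same effect, given $\phi$, as shifting each $\xi_{r-s}$, $1\le s\le r$, by
$$\pm\,\delta_0^{-1}4^{r-s}\alpha_r(\mathbf 1_{E_{s,l}}-p_s).$$
The square root of the density of $\xi_j$ belongs to $H^1(\mathbb R)$, so a shift by $\theta$ has squared Hellinger distance at most $C\theta^2$. Squared Hellinger distance is subadditive over independent coordinates. For the two samples of size $n$, it is therefore at most
$$Cn\delta_0^{-2}\sum_{s\le r}16^{r-s}\alpha_r^2p_s=C\delta_0^{-2}c_1\sum_{s\le r}4^{-(r-s)}.$$
Choose $c_1$ so small that the total variation distance is at most $1/2$.

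*Step 6: the parameters are separated.* Let $g=f_\sigma-f_{\sigma'}$ and $X=\nabla(g\circ\phi-g\circ\varphi_0)$. Since $P(X\ne0)\le1/2$, the Cauchy–Schwarz inequality gives $\|\mathrm EX\|_2^2\le\frac12\mathrm E\|X\|_2^2$. The $B_j$ have disjoint supports, so keeping only the terms with $r=s$ in (10) yields
$$d_h^2(f_\sigma,f_{\sigma'})\ge\tfrac12\mathrm E\|X\|_2^2\ge\tfrac12\|\nabla B_0\|_2^2\sum_{s,k}p_s\alpha_s^2\,|\sigma_{s,k}-\sigma'_{s,k}|=\frac cn\|\sigma-\sigma'\|_1.\tag{12}$$

Given an estimator $\widetilde f$, let $\widetilde\sigma$ minimize $d_h(\widetilde f,f_\sigma)$. Then $d_h(f_{\widetilde\sigma},f_\sigma)\le2d_h(\widetilde f,f_\sigma)$ for every $\sigma$. We now apply Assouad's argument [Tsybakov, 2009]. By Step 5, under the uniform prior on $\sigma$, each coordinate of $\widetilde\sigma$ is wrong with probability at least $1/4$. So $\mathrm E_\sigma\|\widetilde\sigma-\sigma\|_1\ge N^2/4$ for some $\sigma$. This distance never exceeds $N^2$, so it is at least $N^2/8$ with probability at least $1/8$. Together with (12), this proves the theorem. ∎

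### C.3. Proof of Theorem 4.3

*Step 1: the law.* Put
$$m=\lfloor n^{1/(14d+39)}\rfloor,\qquad r=m^{-2},\qquad\delta=m^{-2d-6},\qquad p=m^{-2d-3},$$
so that $np\ge\delta^{-6}$. Let $D_r$ be the ball of radius $r$ about the center of $\Omega$. Choose a smooth $\chi:\Omega\to[0,1]$ equal to $0$ on $D_r$ and to $1$ outside $D_{2r}$. Choose a smooth probability density $\psi$ supported in $D_r$. By scaling, we may assume that $\|\nabla^j\chi\|_\infty\le Cr^{-j}$ and $\|\nabla^j\psi\|_\infty\le Cr^{-d-j}$ for $j\le2$. Define
$$v_k=k\chi+b-\psi\int_\Omega(k\chi+b)\quad(1\le k\le m),\qquad v_0=-\frac p{1-mp}\sum_{k=1}^mv_k.$$
All these functions have integral zero and $\mathcal C^2$ norm at most $Cm^{2d+5}$. Also, $\|v_0\|_\infty\le C/m$.

Let $\phi=\delta v_k$ with probability $p$ for each $1\le k\le m$, and let $\phi=\delta v_0$ otherwise. Then $\mathrm E\phi=0$. Let $Y=h_{f_0}(\phi)+\varepsilon$. Here $\varepsilon=0$ when $\phi=\delta v_0$, and otherwise $\varepsilon=\delta_0\xi B_0$ for an independent uniform sign $\xi$. Lemma C.1 gives $P\in\mathcal P$ with uniform barycenters and $\check f=f_0$. In particular, $d_h^2(f,\check f)=\Sigma(f-\check f)$.

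*Step 2: a favorable event.* For $1\le k\le m$, let $N_k$ count the observations with $\phi_i=\delta v_k$, and let $S_k$ be the sum of their signs $\xi_i$. By the Cauchy–Schwarz inequality, every $g\in\mathbb G$ satisfies
$$|\langle\varepsilon,h_g\rangle_n|\le Z\|h_g\|_n,\qquad Z^2=\frac Cn\sum_{k:N_k>0}\frac{S_k^2}{N_k},\qquad\mathrm EZ^2\le\frac{Cm}n.\tag{13}$$

We have $\mathrm ES_k^2=np$ and $\mathrm ES_k^4\le4(np)^2$, so Hölder's inequality gives $\mathrm E|S_k|\ge\sqrt{np}/2$. Also $\mathrm E(\sum_k|S_k|)^2\le m^2np$. By the Paley–Zygmund inequality, with probability at least $1/16$,
$$\sum_{k=1}^m|S_k|\ge\frac{m\sqrt{np}}4.$$
By Markov's inequality, there is an event of probability at least $1/32$ on which this bound holds together with $Z^2\le Cm/n$, $U\le C(\log n)/n$, and the conclusion of Lemma B.3. We work on this event.

*Step 3: a parameter that fits the noise.* For a constant $c_2\in(0,1]$, put
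$$u(t)=\theta\sum_{l=1}^m\operatorname{sign}(S_l)\,\beta(t/\delta-l),\qquad\theta=\frac{c_2}{\sqrt{np}}\le\delta^3.$$
Then $\|u\|_{\mathcal C^2}\le C\delta$, so $f_0+u\in\mathbb F$. We have $u\circ(\delta v_0)=0$.

For $k\ge1$, the function $u\circ(\delta v_k)$ vanishes on $D_r$, and equals $\theta\operatorname{sign}(S_k)B_0$ outside $D_{2r}$. On the annulus between the two balls, where $B_0=0$, its gradient is at most $C\theta m/r$. Since $d\ge3$, we have $m^2r^{d-2}\le1$. Hence
$$\Sigma(u)\le Cmp\,\theta^2(1+m^2r^{d-2})\le\frac{Cc_2^2m}n.$$
The intercept satisfies $|\int\langle\nabla B_0,\nabla m_u\rangle|\le mp\,\theta\|\nabla B_0\|_2^2$. Therefore
$$\langle\varepsilon,h_u\rangle_n\ge\delta_0\theta\|\nabla B_0\|_2^2\,\frac{1-mp}n\sum_{k=1}^m|S_k|\ge\frac{c\,c_2m}n.$$

Choose $c_2$ small, and note that $m/\log n\to\infty$. Lemma B.3 and the lower bound in Lemma B.2 give $\widehat L(\check f)-\widehat L(\check f+u)\ge cm/n$. The same bound, with a smaller $c$, then holds for $\widehat L(\check f)-\widehat L(\widehat f)$.

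*Step 4: conclusion.* Let $g=\widehat f-\check f$. The upper bound in Lemma B.2 and (13) give $Z\|h_g\|_n\ge cm/n$. Hence $\|h_g\|_n^2\ge cm/n$, and Lemma B.3 gives $d_h^2(\widehat f,\check f)=\Sigma(g)\ge cm/n$.

With the true, uniform barycenters, the loss of Kim and Zhu is (1) with $\widehat\phi_i=\phi_i$ and $\widehat Y_i=Y_i$. Lemma B.1 is then trivial, and the same proof applies. ∎
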